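# A Short Convergence Proof for Policy Search with Inaccurate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbeel, Quigley and Ng (2006) proposed a policy search algorithm that differentiates an inaccurate model along trajectories recorded on the real system. They showed that it converges to a region in which the true policy gradient is small. Their analysis needs two estimates, one for the error of the search direction and one for the Hessian of the utility. We give a short, self-contained proof in which both estimates are instances of one inequality. The policy gradient is a fixed polynomial in the first derivatives met along the trajectory, and a polynomial is Lipschitz on a cube. The proof neither computes a Hessian nor estimates a product of Jacobians, and it gives the theorem at full strength.

## 1. Introduction

A model of a dynamical system can predict trajectories badly and still predict well how a small change of input alters the next state. Abbeel, Quigley and Ng (2006) built an algorithm on this observation. It runs the current policy on the real system, shifts the model so that it reproduces that run, and searches along the policy gradient of the shifted model. Their main theorem concerns models whose derivatives are accurate to within $\epsilon$ and line searches that are accurate to within $\eta$. It states that the algorithm converges to a region where the true utility $U$ satisfies

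$$\|\nabla U(\theta)\|_2^2\le 2K^2\epsilon^2+2M\eta .$$

Most of the work lies in showing that the search direction is within $K\epsilon$ of the true gradient, and that the true gradient is $M$-Lipschitz. The direct route takes two calculations. The first follows the model's errors through products of Jacobians. The second differentiates the trajectory twice and bounds the resulting terms.

In this paper we show that both calculations can be omitted. Think of the chain rule as a program whose input is the list of first derivatives along a trajectory and whose output is the policy gradient. This program only adds and multiplies, so it is Lipschitz on bounded inputs. Using the wrong model perturbs its input, and so does changing the policy. One Lipschitz constant therefore controls both effects. A standard inequality for inexact gradient steps, which we also prove, finishes the argument.

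Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the proof, and Section 5 compares it with earlier arguments.

## 2. Preliminaries

We consider a deterministic Markov decision process with states in $\mathbb R^n$, actions in $\mathbb R^p$, horizon $H\ge1$, initial state $s_0$ and reward function $R$. A policy with parameter $\theta\in\mathbb R^q$ generates the trajectory

$$a_t=\pi^{(t)}_\theta(s_t),\qquad s_{t+1}=f_t(s_t,a_t)\qquad(0\le t<H),\tag{1}$$

and its utility is $U(\theta)=\sum_{t=0}^H R(s_t)$. The learner does not know the transition functions $f_t$, but has approximations $\hat f_t$.

We write $\|\cdot\|_2$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the largest absolute value of an entry. Thus $\|\cdot\|_\infty\le\|\cdot\|_2$ for vectors and for matrices. The policy is regarded as a function of $(s,\theta)$ jointly. Derivatives are *bounded by $C$* if each scalar partial derivative has absolute value at most $C$ everywhere.[^1]

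## 3. Algorithm

With policy gradient as its improvement method, the algorithm of Abbeel et al. (2006) starts from a parameter $\theta^{(0)}$ and repeats the following steps for $i=0,1,\dots$[^2]

1. Run the policy $\theta^{(i)}$ on the real system, obtaining states $s_t^{(i)}$ and actions $a_t^{(i)}$.
2. Form the shifted model
$$\hat f_t^{(i+1)}(s,a)=\hat f_t(s,a)+s^{(i)}_{t+1}-\hat f_t\big(s_t^{(i)},a_t^{(i)}\big).$$
3. Holding the shifts fixed, let $d^{(i)}$ be the gradient at $\theta^{(i)}$ of the utility in the shifted model.
4. Search the ray $\{\theta^{(i)}+\alpha d^{(i)}:\alpha>0\}$ on the real system. If the point found has higher utility than $\theta^{(i)}$, call it $\theta^{(i+1)}$. Otherwise stop and return $\theta^{(i)}$.

The line search is *$\eta$-optimal* if the point it finds has utility at least $U(\theta^{(i)}+\alpha d^{(i)})-\eta$ for every $\alpha>0$.

## 4. Theoretical Results

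Section 4.1 illustrates the idea on a small example. Section 4.2 gives the theorem and its complete proof.

### 4.1. The Gradient as a Polynomial

Take scalar states and actions, $H=2$, and the policy $a_0=a_1=\theta$. Let $A_t$ and $B_t$ be the derivatives of $f_t$ with respect to state and action along the trajectory, and let $r_t=R'(s_t)$. Then

$$U'(\theta)=r_1B_0+r_2(A_1B_0+B_1).$$

The dynamics, the reward and $\theta$ affect this expression only through the five numbers substituted into it. Those numbers can change in two ways.

1. *The shifted model replaces the real system.* The trajectory stays the same, so each number moves by at most the error $\epsilon$ in the model's derivatives.
2. *A parameter $\theta'$ replaces $\theta$.* The trajectory moves by $O(|\theta-\theta'|)$, and hence so does each number.

In both cases the numbers stay in a fixed bounded set, on which the polynomial is Lipschitz. In general the polynomial is much longer, but we never need to expand it.

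### 4.2. Formal Results

The following is Theorem 1 of Abbeel et al. (2006), with the meaning of convergence to a region made explicit.

**Theorem 1.** *Suppose that $R\le R_{\max}$, and that $f_t,\hat f_t,\pi^{(t)}$ and $R$ have first and second derivatives bounded by $C>0$. Suppose that the line search is $\eta$-optimal, and that for some $\epsilon>0$ and all $t$,*

$$\Big\|\frac{\partial f_t}{\partial s}-\frac{\partial\hat f_t}{\partial s}\Big\|_2\le\epsilon,\qquad \Big\|\frac{\partial f_t}{\partial a}-\frac{\partial\hat f_t}{\partial a}\Big\|_2\le\epsilon .$$

*Then there are $K,M>0$, depending only on $n,p,q,C,H$, such that the algorithm converges to the region*

$$\|\nabla U(\theta)\|_2^2\le2K^2\epsilon^2+2M\eta.\tag{2}$$

*That is, if it stops, the returned parameter satisfies (2), and otherwise all but finitely many iterates do. With exact line search ($\eta=0$), the region is $\|\nabla U(\theta)\|_2^2\le2K^2\epsilon^2$.*

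**Proof.** Along the real trajectory of $\theta$, set

$$A_t=\frac{\partial f_t}{\partial s},\quad B_t=\frac{\partial f_t}{\partial a},\quad F_t=\frac{\partial \pi^{(t)}}{\partial s},\quad G_t=\frac{\partial\pi^{(t)}}{\partial\theta},\quad r_t=\nabla R(s_t).$$

List the entries of $(A_t,B_t,F_t,G_t,r_{t+1})_{0\le t<H}$ in a vector $J(\theta)\in[-C,C]^N$. With $X_t=ds_t/d\theta$, the chain rule applied to (1) gives

$$X_0=0,\qquad X_{t+1}=A_tX_t+B_t(F_tX_t+G_t),\qquad\nabla U(\theta)=\sum_{t=1}^HX_t^\top r_t.\tag{3}$$

These formulas use only sums and products. Hence $\nabla U(\theta)=P(J(\theta))$ for a polynomial map $P:\mathbb R^N\to\mathbb R^q$ determined by $n,p,q,H$. The derivative of $P$ is bounded on the compact convex set $[-C,C]^N$. So there is $K>0$, depending only on $n,p,q,C,H$, with[^3]

$$\|P(x)-P(y)\|_2\le K\|x-y\|_\infty\qquad\text{for all }x,y\in[-C,C]^N.\tag{4}$$

*Changing the model.* The shifted model sends $(s_t^{(i)},a_t^{(i)})$ to $s_{t+1}^{(i)}$, so under the policy $\theta^{(i)}$ it follows the real trajectory. Its derivatives are those of $\hat f_t$. Applying (3) to it gives $d^{(i)}=P(\hat J)$, where $\hat J$ is $J(\theta^{(i)})$ with the derivatives of $f_t$ replaced by those of $\hat f_t$ at the same points. By hypothesis $\hat J\in[-C,C]^N$ and $\|J(\theta^{(i)})-\hat J\|_\infty\le\epsilon$. By (4),

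$$\|\nabla U(\theta^{(i)})-d^{(i)}\|_2\le K\epsilon.\tag{5}$$

*Changing the policy.* Let $\Lambda=1+(n+p+q)C$. By the mean value theorem, $f_t,\pi^{(t)},R$ and their first partial derivatives are all $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Each entry of $J(\theta)$ is obtained from $\theta$ by at most $2H+1$ successive applications of such maps: at most $2H$ to generate the trajectory (1), and one to evaluate a derivative. So $J$ is $\Lambda^{2H+1}$-Lipschitz for $\|\cdot\|_\infty$. By (4), with $M=K\Lambda^{2H+1}$,

$$\|\nabla U(\theta)-\nabla U(\theta')\|_2\le M\|\theta-\theta'\|_2\qquad\text{for all }\theta,\theta'.\tag{6}$$

*Convergence.* Write $\theta=\theta^{(i)}$, $d=d^{(i)}$ and $g=\nabla U(\theta)$. By (6), the derivative of $\alpha\mapsto U(\theta+\alpha d)$ is at least $g^\top d-M\alpha\|d\|_2^2$ for $\alpha\ge0$. Integrating over $[0,1/M]$ gives

$$U(\theta+d/M)-U(\theta)\ge\frac{2g^\top d-\|d\|_2^2}{2M}=\frac{\|g\|_2^2-\|g-d\|_2^2}{2M}.\tag{7}$$

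Let $\Delta_i=U(\theta^{(i+1)})-U(\theta^{(i)})$, or $\Delta_i=0$ if the algorithm stops in iteration $i$. In either case, $\eta$-optimality bounds the left side of (7) by $\Delta_i+\eta$. With (5), this yields

$$\|\nabla U(\theta^{(i)})\|_2^2\le K^2\epsilon^2+2M\eta+2M\Delta_i.\tag{8}$$

A returned parameter has $\Delta_i=0$, so it satisfies (2). If the algorithm never stops, then $U(\theta^{(i)})$ increases and is at most $(H+1)R_{\max}$, so $\Delta_i\to0$. Hence $2M\Delta_i\le K^2\epsilon^2$ for all large $i$, and (2) follows. $\square$

The constants $K$ and $M$ play the same roles as in the original paper, since (5) is its gradient error bound and (6) is equivalent to its Hessian bound.

Inequality (8) also counts the exceptions. The $\Delta_i$ sum to at most $D=(H+1)R_{\max}-U(\theta^{(0)})$, and an iterate that violates (2) has $\Delta_i>K^2\epsilon^2/(2M)$. So at most $2MD/(K^2\epsilon^2)$ iterates lie outside the region. Note also that the proof never uses the second derivatives of the model $\hat f_t$.

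## 5. Related Work

The algorithm and Theorem 1 are due to Abbeel et al. (2006). So are the observation that the shifted model evaluates the chain rule along the real trajectory, and the plan of deducing convergence from bounds of the form (5) and (6). Their conference paper sketches the proof and defers the details to a long version. That version was not available to us, so our comparison is with the published sketch and with the later work below.

The closest later analysis is that of Westenbroek, Levy and Fridovich-Keil (2023), who prove counterparts of (5) and (6) for the same gradient estimator. For the first, they expand the gradient in products of closed-loop Jacobians and telescope the differences between true and approximate products. For the second, they derive and bound an expression for the Hessian. Their estimates, followed by (7), give the simplest earlier route to Theorem 1 that we know. Our proof replaces the expansion, the telescoping and the Hessian calculation by (4). Their longer argument does give more information, namely polynomial dependence on the horizon under stabilizing feedback, which Theorem 1 does not assert.

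Other analyses propagate gradient errors one step at a time. Examples are Bastani (2020) for small system noise, Clavera, Fu and Abbeel (2020) for learned models, and Kong, Zhang and Yuan (2026) for perturbed forward and backward passes. Eberhard, Vernade and Muehlebach (2024) follow Jacobian errors through the costate recursion and assume smoothness of the objective. One can also obtain (6) from the familiar fact that maps with bounded, Lipschitz derivatives are closed under composition. That route still leaves (5) to a separate argument.

The last part of our proof is standard. Inequality (7) appears in the analysis of inexact gradient methods by Friedlander and Schmidt (2012). It is also the noiseless case, at step size $1/M$, of the modified descent lemma of Ajalloeian and Stich (2020). The recursion (3) and the Lipschitz property of polynomials are textbook facts. Our contribution is to combine these two facts so that (5) and (6) follow from one inequality.

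## 6. Discussion

We proved the convergence theorem of Abbeel, Quigley and Ng by treating a change of model and a change of policy as perturbations of the input to the same polynomial. The chain rule is used only to first order, and the remaining tools are the mean value theorem and the convergence of bounded monotone sequences.

The resulting constants can grow exponentially with $H$, because the cube in (4) contains the Jacobians of unstable systems. Restricting $P$ to a smaller set might give an equally short proof of the sharper bounds known for stabilized systems.

## References

Abbeel, P., Quigley, M., & Ng, A. Y. (2006). Using inaccurate models in reinforcement learning. *Proc. ICML*.

Ajalloeian, A., & Stich, S. U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

Bastani, O. (2020). Sample complexity of estimating the policy gradient for nearly deterministic dynamical systems. *Proc. AISTATS*. arXiv:1901.08562.

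Clavera, I., Fu, V., & Abbeel, P. (2020). Model-augmented actor-critic: Backpropagating through paths. arXiv:2005.08068.

Eberhard, O., Vernade, C., & Muehlebach, M. (2024). A Pontryagin perspective on reinforcement learning. arXiv:2405.18100.

Friedlander, M. P., & Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 34(3).

Kong, B., Zhang, H., & Yuan, K. (2026). On the convergence of stochastic gradient descent with perturbed forward-backward passes. arXiv:2602.20646.

Westenbroek, T., Levy, J., & Fridovich-Keil, D. (2023). Enabling efficient, reliable real-world reinforcement learning with approximate physics-based models. arXiv:2307.08168.

[^1]: A bound in operator norm or Frobenius norm implies this entrywise bound, so the theorem also holds under those readings of the hypothesis.

[^2]: Abbeel et al. choose $\theta^{(0)}$ to be locally optimal for the unshifted model. The proof works for any starting point.

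[^3]: The proof needs no formula for $K$, but one is available. When every input equals $c$, each coordinate of $P$ equals $\varphi(c)=npc^3\sum_{k=0}^{H-1}(H-k)(nc+npc^2)^k$. The coefficients of $P$ are nonnegative, so $\sum_\ell|\partial_\ell P_j|\le\varphi'(C)$ on the cube for each coordinate $j$. Hence $K=\sqrt q\,\varphi'(C)$ satisfies (4).
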